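# Planning without agreement: Interchangeable product distributions for multi-robot active perception

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots that communicate unreliably end up holding different estimates of their common objective. We determine the cost of this disagreement for coverage objectives, which include generalised team orienteering. Suppose the errors of $R$ robots sum to at most a fraction $\Delta$ of the optimal reward. For $0<\Delta\le1/\ln R$, the best achievable approximation ratio is $1-1/e-\Theta(\sqrt{\Delta\ln R})$, up to an additive $O(R^{-1/3})$. No constant ratio is achievable when $\Delta\ln R\to\infty$. The guarantee holds for every planning horizon and needs no shared randomness. Probabilistic plans are essential: for every $\Delta>0$, deterministic planners have ratio at most $1/R$. The algorithm maximises a free energy over product distributions, with a new entropy defined on what the plans observe. We prove that near-maximisers of this free energy are interchangeable, so each robot may execute its own component of a different one. This also gives a global performance guarantee under arbitrary message loss.

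**Keywords:** decentralised planning, inconsistent beliefs, product distributions, variational methods, coverage

## 1 Introduction

Multi-robot information gathering is usually posed as the maximisation of one objective that every robot knows. A deployed team has no such object. Observations arrive late, maps are approximate, and no robot can be sure what its teammates have received. Each robot solves its own version of the team problem and executes its own part of the answer. The executed joint plan is therefore spliced together from $R$ different solutions, and it can be poor even when all of them are excellent.

Dec-MCTS (Best et al. 2018) suggests a way to cope. Its robots represent plans by probability distributions, optimise them using a maximum entropy principle, and keep planning when messages are lost. In experiments it tolerates severe loss. Its authors identify the probabilistic representation as a central feature, but their analysis does not show that this representation is needed, and it does not bound the team's reward. They remark that robots with only local estimates of the objective will optimise inconsistent objectives, without analysing the consequences. They also ask for a measure of what a message is worth to a planner.

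These issues lead to one question: how closely must robots agree in order to coordinate? We answer it for coverage objectives, the class used in their team orienteering experiments.

### 1.1 Contributions

Let $\rho(R,\Delta)$ be the best ratio that can be guaranteed, over all horizons, when the robots' errors sum to at most $\Delta$ times the optimum. Thus $\Delta$ compares an average robot's error with an average robot's share of the reward. Exact agreement gives $\rho(R,0)=1$. We prove that, for absolute constants $c,C>0$ and all $0<\Delta\le1/\ln R$,

$$1-\frac1e-C\sqrt{\Delta\ln R}\ \le\ \rho(R,\Delta)\ \le\ 1-\frac1e-c\sqrt{\Delta\ln R}+CR^{-1/3}. \tag{1}$$

We also prove $\rho(R,\Delta)\le CR^{-\Delta/8}$ for $\Delta\le1$, so the threshold for coordination is $\Delta\asymp1/\ln R$. These impossibility results allow unlimited computation and a shared random seed. For any $\Delta>0$, the ratio falls to at most $1/R$ for deterministic planners, and to zero for unrestricted objectives.

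The positive result follows from an interchangeability theorem, which bounds the team's loss in terms of one scalar deficit per robot. The deficit accounts for model error, lost messages and unfinished computation together.

Sections 2 and 3 give the background and the model. Section 4 describes the planner, Section 5 analyses it, and Section 6 proves the impossibility results. Lemmas are proved in the Appendix.

## 2 Related work

### 2.1 Planning with inconsistent beliefs

Unreliable channels cannot create common knowledge (Halpern and Moses 1990), and almost common knowledge can be a poor substitute (Rubinstein 1989). The closest work in robotics is by Kundu et al. (2024). Their algorithms, developed for two robots, communicate until both robots provably select the same joint action. Anwar et al. (2024) study learning to coordinate when each agent sees a noisy version of the problem. We give worst-case ratios for any team size, and our robots need not select the same joint action.

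Fujii (2025) bounds the submodular welfare attainable by players who know only their own types and a common prior. The ratio is $1-1/e$ for independent types and $\Theta(1/\sqrt R)$ for correlated types. Our robots have no prior. Each knows the whole instance approximately, with adversarial errors.

### 2.2 Stable optimisation

The standard way to agree despite small errors is to sample from a Gibbs distribution (McSherry and Talwar 2007) using a shared seed. Epasto et al. (2020) study the underlying trade-off between approximation and smoothness. With equal errors, horizon $T$ and branching factor $K$, this method has relative loss $O(\sqrt{\Delta T\ln K})$. It is preferable for short horizons, but the bound becomes vacuous as $T$ grows.

Kumabe and Yoshida (2023) design algorithms whose output changes little under a perturbation of the input. Here each component of the output is computed under a different perturbation.

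### 2.3 Variational methods

Probability collectives (Wolpert and Bieniawski 2004), used in Dec-MCTS, regularise by the Shannon entropy of the plan distribution. At any fixed positive temperature, enough copies of a worthless plan dominate that regulariser. Our entropy is unaffected by copies.

Our reward term is the concave Poisson relaxation of Dughmi et al. (2011). Optimising an auxiliary average of the objective follows Filmus and Ward (2014). Comparing the curvature of an objective with that of a regulariser is familiar from relative smoothness (Lu et al. 2018).

Our hard instances draw on the optimiser's curse (Smith and Winkler 2006), the partition systems of Feige (1998), and fixed-point arguments like that of Gale (1984).

## 3 Problem statement

There are $R\ge2$ robots with disjoint, finite, nonempty sets of plans $\mathcal X^r$. A plan may be an action sequence of any length. A joint plan $\boldsymbol x$ contains one plan for each robot.

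A *coverage objective* has targets $k$ with weights $w_k\ge0$, and each plan observes some of the targets. For any set $S$ of plans, $g(S)$ is the total weight observed by at least one plan in $S$. We write $\mathrm{OPT}=\mathrm{OPT}(g)=\max_{\boldsymbol x}g(\boldsymbol x)$.

Targets observed by the same plans can be merged, so a continuum of targets is allowed and the class is closed under mixtures. It includes independent detection models and best-viewpoint rewards. It also includes mutual information for independent scalar Gaussian features with independent Gaussian measurement noise, because $\ln(1+y)=\int_0^\infty(1-e^{-ty})e^{-t}\,dt/t$.

Call a random set $S$ of plans *admissible* if $\mathbb E|S\cap\mathcal X^r|\le1$ for every $r$. We measure error by

$$\|g'-g\|:=\sup_{S\text{ admissible}}\mathbb E\,|g'(S)-g(S)|.$$

This is at most $\max_S|g'(S)-g(S)|$. It is also at most $\sum_j\delta_j$ if $g'$ is obtained by altering the observed set of each plan of robot $j$ on weight at most $\delta_j$.

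An *instance* consists of a true coverage objective $g$ and coverage objectives $g^1,\dots,g^R$, the robots' estimates. It is *$\Delta$-consistent* if

$$\sum_r\|g^r-g\|\le\Delta\,\mathrm{OPT}(g).$$

A *rule* selects robot $r$'s plan from the set function $g^r$ and from shared and private randomness. It may depend on $r$, $\Delta$ and the plan sets. The estimates represent what the robots know when they must act, after any communication. They are fixed before the rule's randomness is drawn.

We define $\rho(R,\Delta)$ as the supremum of those $\rho$ for which, whatever the plan sets, some rule achieves $\mathbb E\,g(\boldsymbol x)\ge\rho\,\mathrm{OPT}$ on every $\Delta$-consistent instance.

## 4 Planning with coverage entropy

### 4.1 The free energy

Let $q=(q^1,\dots,q^R)$ be a product distribution over joint plans. Let $z_{rk}=z_k(q^r)$ be the probability that a plan drawn from $q^r$ observes target $k$. For a scale $m\ge0$, put

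$$h_m(z):=\frac z{1+mz},\qquad s_{mk}:=\sum_rh_m(z_{rk}),\qquad\psi(s):=\frac s{1+s}.$$

So $s_{0k}$ is the expected number of robots observing $k$, and $s_{mk}$ softly caps each robot's contribution at $1/m$. Define

$$F(q):=\sum_kw_k(1-e^{-s_{0k}}),\qquad B_m(q):=\sum_kw_k\psi(s_{mk}).$$

Fix $\varepsilon\in(0,1]$, and set $L:=\ln(2R)$ and $\beta:=\varepsilon/L$. The *coverage entropy* and the *free energy* are

$$H(q):=\int_1^{2R}B_m(q)\,\frac{dm}m,\qquad\Phi(q):=F(q)+\beta H(q). \tag{2}$$

We write $\Phi_g$ when the objective matters, and $\Phi^*$ for the maximum of $\Phi$.

The name comes from the identity $\int_1^\infty h_m(z)\,dm/m=z\ln(1+1/z)$. For rarely observed targets, $H$ behaves like an entropy of the observation probabilities. For heavily observed targets, it rewards redundancy. This discourages all robots from abandoning a target in the belief that the others will observe it.

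### 4.2 Algorithm overview

The derivative of $\Phi$ with respect to the probability of a plan of robot $r$ is the sum, over the targets that the plan observes, of

$$\pi_{rk}:=w_k\left[e^{-s_{0k}}+\beta\int_1^{2R}\frac{dm}{m(1+s_{mk})^2(1+mz_{rk})^2}\right]. \tag{3}$$

Finding a promising plan is therefore a single-robot problem with modified target weights.

Each robot keeps a *library* of plans for the whole team, initially one default plan per robot. It also keeps a *view* $q_r=(q_r^1,\dots,q_r^R)$, which is a product distribution supported on that library.

> **Algorithm 1** (robot $r$)
>
> Until it is time to act, repeat:
> 1. Run a single-robot planner with the weights (3), computed from $g^r$ and $q_r$. Add the result to the library.
> 2. Broadcast the robot's own plans. Add any received plans to the library.
> 3. Set $q_r$ to a maximiser, or near-maximiser, of $\Phi_{g^r}$ over the library.
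>
> Then execute a plan drawn privately from $q_r^r$.

As in Dec-MCTS, search, communication and distribution optimisation alternate, and step 1 may use tree search. The team executes the *splice* $\hat q:=(q_1^1,\dots,q_R^R)$, which need not equal any robot's view.

## 5 Analysis

We first establish two inequalities for a single target. We then sum over targets to prove interchangeability, and derive its consequences.

### 5.1 Technical preliminaries

**Lemma 1.** Properties of the free energy. *The functions $F$ and $\Phi$ are concave, and*

$$0\le B_m(q)\le F(q)\le\mathbb E_q[g]\le\mathrm{OPT},\qquad\max_qF(q)\ge(1-1/e)\,\mathrm{OPT}.$$

*Moreover, $|F_{g'}(q)-F_g(q)|\le\|g'-g\|$ and $|\Phi_{g'}(q)-\Phi_g(q)|\le2\|g'-g\|$.*

The gap between $h_m$ and its tangent at $z$ is

$$D_m(z',z):=h_m(z)+h_m'(z)(z'-z)-h_m(z')=\frac{m(z'-z)^2}{(1+mz)^2(1+mz')}. \tag{4}$$

Consider one target and two vectors $z,z'\in[0,1]^R$ of observation probabilities. Let $s_m=\sum_rh_m(z_r)$ and $s'_m=\sum_rh_m(z'_r)$, and define

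$$J:=\int_1^{2R}\frac{\sum_rD_m(z'_r,z_r)}{(1+s_m)^2}\,\frac{dm}m,\qquad Q_m:=\frac{(s'_m-s_m)^2}{(1+s_m)^2(1+s_m+s'_m)}.$$

For fixed $z$, the quantity $J$ is a sum of separate costs, one for each robot's deviation. The following lemmas show that these costs control the combined effect of the deviations, with constants independent of $R$.

**Lemma 2.** Control at every scale. *We have $Q_0\le\frac{64}3J$, and $Q_m\le\frac83J$ for $1\le m\le R$.*

**Lemma 3.** Joint deviations. *We have*

$$e^{-s'_0}-e^{-s_0}\le e^{-s_0}(s_0-s'_0)+5400\,J, \tag{5}$$

*and, for $1\le m\le2R$,*

$$\frac{s'_m-s_m}{(1+s_m)^2}\le2\psi(s'_m)+6J. \tag{6}$$

### 5.2 Interchangeability

**Theorem 1.** *Let $q_1,\dots,q_R$ be any product distributions, with deficits $d_r:=\Phi^*-\Phi(q_r)$. With $C_0=5407$, their splice satisfies*

$$\mathbb E_{\hat q}[g]\ \ge\ F(\hat q)\ \ge\ \Big(1-\frac1e-3\varepsilon\Big)\mathrm{OPT}-\frac{C_0L}\varepsilon\sum_rd_r.$$

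*Proof.* Let $q_*$ maximise $\Phi$. Unprimed quantities $z_{rk},s_{mk}$ refer to $q_*$, and primed ones to $\hat q$. Let $J_k$ be the resulting value of $J$ for target $k$, and let $d=\sum_rd_r$.

For a distribution $p$ on $\mathcal X^r$, define

$$U_r(p):=\sum_kw_k\left[e^{-s_{0k}}z_k(p)+\beta\int_1^{2R}\frac{h_m(z_k(p))}{(1+s_{mk})^2}\,\frac{dm}m\right],\qquad\gamma_r(p):=U_r(q_*^r)-U_r(p).$$

The derivative of $U_r$ at $q_*^r$ towards $p$ equals the corresponding derivative of $\Phi$ at $q_*$, which is nonpositive. Hence (4) gives

$$\gamma_r(p)\ \ge\ \beta\sum_kw_k\int_1^{2R}\frac{D_m(z_k(p),z_{rk})}{(1+s_{mk})^2}\,\frac{dm}m\ \ge\ 0. \tag{7}$$

Bounding the concave functions $1-e^{-s}$ and $\psi$ by their tangents gives, for every $q$,

$$\Phi(q)\le\Phi^*-\sum_j\gamma_j(q^j). \tag{8}$$

Apply (8) to $q_r$ and discard the nonnegative terms with $j\ne r$. This shows that $\gamma_r(q_r^r)\le d_r$. We sum over $r$, once using (7) and once using the definition of $\gamma_r$:

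$$\sum_kw_kJ_k\le\frac d\beta, \tag{9}$$

$$\sum_kw_ke^{-s_{0k}}(s_{0k}-s'_{0k})\le d+\beta\sum_kw_k\int_1^{2R}\frac{s'_{mk}-s_{mk}}{(1+s_{mk})^2}\,\frac{dm}m. \tag{10}$$

By (6), (9) and $B_m(\hat q)\le\mathrm{OPT}$, the right side of (10) is at most $d+2\varepsilon\,\mathrm{OPT}+6Ld$. Summing (5) over targets now yields

$$F(q_*)-F(\hat q)\le2\varepsilon\,\mathrm{OPT}+\Big(1+6L+\frac{5400L}\varepsilon\Big)d\le2\varepsilon\,\mathrm{OPT}+\frac{C_0L}\varepsilon d.$$

Finally, $0\le\beta H\le\varepsilon\,\mathrm{OPT}$ by Lemma 1. So $F(q_*)\ge\max F-\varepsilon\,\mathrm{OPT}\ge(1-1/e-\varepsilon)\mathrm{OPT}$. □

### 5.3 Inconsistent objectives and lost messages

**Corollary 1.** *Stop Algorithm 1 at any time, under any pattern of delays and losses. Let $\Phi^*_r$ be the maximum of $\Phi_g$ over robot $r$'s library, and let $\tau_r$ be the optimisation error of its view on that library. Then Theorem 1 applies with*

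$$d_r\le(\Phi^*-\Phi^*_r)+\tau_r+4\|g^r-g\|. \tag{11}$$

*Consequently, $\rho(R,\Delta)\ge1-1/e-C\sqrt{\Delta\ln R}$ for an absolute constant $C$, using only private randomness.*

*Proof.* By Lemma 1, replacing $\Phi_g$ by $\Phi_{g^r}$ changes both the value of $q_r$ and the maximum over the library by at most $2\|g^r-g\|$. This proves (11).

For the second claim, let each robot maximise over all plans. Then $\sum_rd_r\le4\Delta\,\mathrm{OPT}$. Take $\varepsilon=\sqrt{\Delta L}$ and use $L\le2\ln R$. If $\Delta L>1$, the claim is trivial for $C\ge1$. □

**Remark 1.** Inequality (11) assigns a value to a message containing plans: the increase in $\Phi^*_r$ at its receiver. A receiver that knows $g$ can compute this value locally. The corollary also holds with each $\mathcal X^j$ replaced by the plans generated so far. It then compares the team with the best combination of those plans, however they were found. △

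Search and distribution optimisation depend on each other in Algorithm 1, as they do in Dec-MCTS. Here their joint limit can be identified.

**Corollary 2.** *Suppose that $g^r=g$ for all $r$, steps 1 and 3 are exact, all robots keep iterating, and every generated plan eventually reaches every robot. Then after finitely many iterations all deficits are zero.*

*Proof.* The libraries grow within a finite set, so eventually they are constant and equal. Apply (7) and (8) to this common library. They show that all its maximisers have the same $z_{jk}$ whenever $w_k>0$, and hence the same weights (3). Each robot's best plan for these weights already lies in the library. Every view therefore satisfies the first-order optimality condition over the full plan sets, and concavity completes the proof. □

Independent noise with a common law, such as sampling noise in identical particle filters, is charged only once for the whole team.

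**Corollary 3.** *Let $g^1,\dots,g^R$ be independent random estimates. Suppose each can be coupled with one random coverage objective $\tilde g$ so that $\sum_r\mathbb E\|g^r-\tilde g\|\le\Delta\,\mathrm{OPT}(g)$. Then the rule of Corollary 1 has expected reward at least*

$$(1-1/e-C\sqrt{\Delta\ln R})\,\mathrm{OPT}(g)-2\,\mathbb E\|\tilde g-g\|.$$

*Proof.* By independence, the executed plans have the product law with marginals $\mathbb E\hat q^r$. These marginals are unchanged if we join all the couplings along $\tilde g$. On that probability space, Lemma 1 bounds the reward below by

$$F_g(\mathbb E\hat q)\ge\mathbb EF_g(\hat q)\ge\mathbb EF_{\tilde g}(\hat q)-\mathbb E\|\tilde g-g\|.$$

Apply Theorem 1 to $\tilde g$ with $d_r\le4\|g^r-\tilde g\|$, and use $\mathrm{OPT}(\tilde g)\ge\mathrm{OPT}(g)-\|\tilde g-g\|$. We may assume $3\varepsilon\le1-1/e$, since otherwise the claim is trivial. □

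### 5.4 Sparse distributions

**Proposition 1.** *For $N\ge1$, a product distribution with deficit at most $28R^2\,\mathrm{OPT}/(N+2)$ and at most $N$ plans per robot can be found with $RN$ calls to exact single-robot planners for weighted coverage.*

*Proof.* We use the Frank–Wolfe bound (Jaggi 2013, Theorem 1). Suppose a concave function has second derivative at most $M$ in magnitude along every feasible segment parametrised by $[0,1]$. Then $N$ linear maximisations give error at most $2M/(N+2)$, at a convex combination of their solutions.

By (3), each linear maximisation consists of $R$ single-robot problems. Along a segment, put $a_k=\sum_r|\dot z_{rk}|\le R$. Since $\sum_kw_kz_{rk}\le\mathrm{OPT}$ at both ends, $\sum_kw_ka_k\le2R\,\mathrm{OPT}$. Differentiating gives $|\ddot F|\le\sum_kw_ka_k^2$ and $|\ddot B_m|\le\sum_kw_k(2a_k^2+2ma_k)$. As $m\le2R$ and $\beta L\le1$, we may take $M=14R^2\,\mathrm{OPT}$. □

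Thus $O(R^3L/\varepsilon^2)$ plans per robot add only $O(\varepsilon)\mathrm{OPT}$ to the loss in Theorem 1, whatever the horizon.

## 6 Limits of planning without agreement

To bound all randomised rules, it suffices to give a distribution over $\Delta$-consistent instances on which every rule does badly on average.

### 6.1 Technical preliminaries

Fix $B>1$ and an integer $D\ge1$. A *level* is a random $\ell\in\{0,\dots,D\}$ with $\mathbb P(\ell\ge i)=B^{-i}$ for $0\le i\le D$. A *$\phi$-marking* marks each of a finite set of items independently with probability $\phi$. An item's *apparent level* is $\min(D,\ell+1)$ if it is marked, and $\ell$ otherwise.

**Lemma 4.** Attractive items are marked. *Give the items independent levels and an independent $\phi$-marking. Choose an item using only the apparent levels and independent randomness. If the chosen item has positive apparent level with probability $\alpha$, then it has positive apparent level and is unmarked with probability at most $\alpha/(\phi B)$.*

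**Lemma 5.** Failure of agreement. *For every $\eta\in(0,1]$ there are a finite set $I$ of patterns and random vectors $u,u^1,\dots,u^R\in[0,1]^I$ with the following properties. Always $\max_iu_i=1$ and $\|u^r-u\|_\infty\le\eta$. If each robot $r$ chooses a pattern using $u^r$ and randomness independent of these vectors, then with probability at least $1-\eta$ no two robots choose the same pattern $i$ with $u_i>0$.*

**Lemma 6.** Random matchings. *For all sufficiently large $n$, an $n\times n$ bipartite graph with independent edges of probability at least $n^{-1/2}$ has a perfect matching with probability at least $1-n^{-3}$.*

Lemma 5 already shows that some restriction on the objective is necessary.

**Proposition 2.** *For unrestricted objectives with values in $[0,1]$ and optimum $1$, and any $\eta>0$, errors of at most $\eta$ on every joint plan rule out any positive guarantee that is uniform over plan sets.*

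*Proof.* Apply Lemma 5 with any $\eta'\le\min(\eta,1)$, and let the plans be patterns. The reward is $u_i$ if all robots choose $i$, and zero otherwise. Robot $r$'s estimate uses $u^r$. The expected reward is at most $\eta'$. □

### 6.2 The square-root law is optimal

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $0<\Delta\le1/\ln R$,*

$$\rho(R,\Delta)\le1-1/e-c\sqrt{\Delta\ln R}+CR^{-1/3}.$$

*Proof.* By enlarging $C$ we may assume that $R$ is large. Put

$$n=\lfloor R^{1/3}\rfloor,\quad B=16,\quad\phi=\tfrac18,\quad D=\Big\lfloor\frac{\ln n}{2\ln16}\Big\rfloor\ge2,\quad\lambda=\frac{\lfloor n\sqrt{\Delta D/2}\rfloor}n\le1.$$

Take $I,u,u^r$ from Lemma 5 with $\eta=\min(\Delta/(2R),1/n)$.

*The instance.* Form $n$ squads, each with $n^2$ robots and $n$ cells of its own. Any remaining robots observe nothing and know $g$.

Each robot $r$ has a level $\ell_{rj}$ for each cell $j$ of its squad, and a private $\phi$-marking of those cells. Each squad also has a common $\phi$-marking. A uniformly random set of $\lambda n$ squads is *misled*. All these choices are independent of each other and of the pattern vectors.

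The true quality of cell $j$ for robot $r$ is

$$v_{rj}=1-\lambda+\lambda\,\ell'_{rj}/D,$$

where $\ell'_{rj}$ is the apparent level under the robot's private marking.

The targets of each cell are the pairs $(\omega,\xi)\in\{1,\dots,n\}^I\times[0,1]^R$, weighted uniformly with total weight one. A plan $(j,i,b)$ of robot $r$ observes those targets of cell $j$ with $\omega_i=b$ and $\xi_r\le v_{rj}u_i$.

Robot $r$'s estimate uses $u^r$ in place of $u$. If its squad is misled, the estimate also computes robot $r$'s own qualities from the common marking instead of the private one. All other qualities are correct.

*Optimum and consistency.* Split each squad into $n$ groups of $n$ robots. Let $\mathcal E$ be the event that every group has a perfect matching to its cells using pairs with $\ell_{rj}=D$. Since $B^{-D}\ge n^{-1/2}$, Lemma 6 gives $\mathbb P(\mathcal E)\ge1-1/n$.

On $\mathcal E$, each cell can be given $n$ robots of quality one. They cover it by choosing one pattern with $u_i=1$ and distinct values of $b$. So $\mathrm{OPT}=n^2$.

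Replacing $u$ alters each plan on weight at most $\eta/n$, which contributes at most $\eta n^2$ to each robot's error. Each of the $\lambda n^3$ misled robots has an additional error of at most $\lambda/(Dn)$. The errors sum to at most $(R\eta+\lambda^2/D)n^2\le\Delta n^2$. Hence the instance is $\Delta$-consistent on $\mathcal E$.

*One robot.* For now we do not condition on $\mathcal E$. Call a cell a *trap* if its squad is misled and it carries the common mark. Let $V_r$ be zero if robot $r$ chooses a trap, and the true quality of its chosen cell otherwise.

Given the set of misled squads, robot $r$ sees its own levels under one $\phi$-marking. Everything else it sees is independent of those levels and that marking. In particular, the law of its estimate does not depend on whether it is misled.

Let $\alpha$ be the probability that it chooses a cell whose level it sees as positive. Since $\phi B=2$, Lemma 4 shows that it does so and lands in a trap with probability at least $\lambda\alpha/2$. If it sees level zero, then $\ell_{rj}=0$, so the true quality is at most $1-\lambda+\lambda/D\le1-\lambda/2$. Therefore

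$$\mathbb EV_r\le1-\frac{\lambda\alpha}2-(1-\alpha)\frac\lambda2=1-\frac\lambda2. \tag{12}$$

*The team.* Except with probability $\eta$, robots that observe positive weight use distinct patterns. Their observed sets within a cell are then independent events.

Let $V$ be the sum of the true qualities of the robots in a cell. We use $1-p\ge e^{-pn/(n-1)}$ for $0\le p\le1/n$, followed by the tangent to $1-e^{-y}$ at $y=1$. The reward of the cell is at most

$$1-e^{-V/(n-1)}\le1-\frac2e+\frac V{e(n-1)}.$$

For a trap we instead use the bound $1=(1-2/e)+2/e$. The expected number of traps is $\lambda n^2/8$. With (12),

$$\frac{\mathbb E\,g(\boldsymbol x)}{n^2}\le1-\frac2e+\frac\lambda{4e}+\frac n{e(n-1)}\Big(1-\frac\lambda2\Big)+\eta=1-\frac1e-\frac\lambda{4e}+O(1/n).$$

Conditioning on $\mathcal E$ multiplies this bound by at most $n/(n-1)$. Finally, $\lambda\ge\sqrt{\Delta D/2}-1/n$ and $D=\Omega(\ln R)$. □

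### 6.3 Collapse above the threshold

Theorem 2 uses very large plan sets. The remaining two theorems need at most $R^2$ plans per robot.

Both use the following objectives. For a nonnegative matrix $v$, plan $j$ of robot $r$ observes the interval $[0,v_{rj}]$ in cell $j$. Each cell thus pays the best quality among its visitors.

**Theorem 3.** *There is an absolute constant $C$ such that $\rho(R,\Delta)\le CR^{-\Delta/8}$ for $0<\Delta\le1$.*

*Proof.* Again assume that $R$ is large. Take $R$ cells, $D=\lceil1/\Delta\rceil\le2/\Delta$, $B=R^{1/(2D)}$ and $\phi=B^{-1/2}$. Let $v_{rj}=\ell_{rj}/D$ for independent levels $\ell_{rj}$, and draw one independent $\phi$-marking of the cells. Robot $r$'s estimate uses apparent levels in row $r$ and true levels elsewhere. Its error is at most $1/D$.

The reward is at most the number of marked cells plus the number of robots that choose an unmarked cell of positive apparent level. By Lemma 4, its expectation is at most $\phi R+R/(\phi B)=2R/\sqrt B$.

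By Lemma 6, with probability at least $1/2$ the pairs of level $D$ contain a perfect matching. Then $\mathrm{OPT}=R$ and the instance is $\Delta$-consistent. Conditioning on this event gives $\rho\le4/\sqrt B\le4R^{-\Delta/8}$. □

### 6.4 Deterministic plans

**Theorem 4.** *For every $\Delta>0$, no deterministic rule guarantees a ratio greater than $1/R$.*

*Proof.* Take $R^2$ cells. For a probability vector $a$ on the cells, let $a_{(i)}$ be its $i$th largest entry, and put $\nu(a)=\max(a_{(R)},a_{(1)}/R)>0$. Let $Y$ be the product of $R$ such simplices. For $y\in Y$, let $v(y)$ be the matrix with rows $y^r/\nu(y^r)$.

Every such matrix has $\mathrm{OPT}\ge R$. Indeed, either some row contains the entry $R$, or every row has $R$ entries of size at least one. Also, each row has at most $R-1$ entries greater than one. So in some column $j^*$ all entries are at most one.

Let $A_{rj}$ be the set of matrices in $v(Y)$ on which robot $r$ chooses cell $j$. With $\eta=\Delta/R$, define the continuous functions

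$$p_{rj}(y):=\max\{0,\ \eta-\operatorname{dist}_\infty(v(y),A_{rj})\},$$

where $p_{rj}=0$ if $A_{rj}$ is empty. By Brouwer's theorem, the map sending $y$ to the Euclidean projection of $y-p(y)$ onto $Y$ has a fixed point. At that point, each $y^r$ is supported on the cells $j$ that minimise $p_{rj}(y)$. Let $v(y)$ be the true matrix.

We choose each robot's estimate as follows.

- If $\min_jp_{rj}(y)>0$, give robot $r$ an estimate in $A_{rj^*}$ within distance $\eta$ of $v(y)$. It chooses $j^*$.
- Otherwise give it the true matrix. Its choice $j$ has $p_{rj}(y)=\eta>0$, so $y^r_j=0$ and it observes zero weight.

The team's reward is at most one. Each robot's error is at most $R\eta$, so the errors sum to at most $\Delta R\le\Delta\,\mathrm{OPT}$. □

**Remark 2.** Robots that ignore their teammates and choose their best individual plans already achieve ratio $1/R-2\Delta$. As $\Delta\to0$, deterministic planning therefore guarantees no more than ignoring the team, while Corollary 1 approaches $1-1/e$. △

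## 7 Conclusion and future work

For coverage objectives, robots can coordinate without agreeing on a plan, an objective or a random seed. It suffices that their average error is below the average share of the reward by a factor of order $\ln R$, and this factor is necessary. The guarantee requires probabilistic plans, which gives a worst-case justification for the representation used in Dec-MCTS.

Three limitations remain. Theorem 1 uses the structure of coverage, and we do not know whether a horizon-independent constant ratio holds for all monotone submodular objectives, including mutual information in correlated fields. Proposition 1 assumes exact single-robot planners. With heuristic planners, Remark 1 compares the team only with the plans that were found. Finally, the constants are large, and the method has not been tested on robots.

## A Appendices

### A.1 Proofs

#### A.1.1 Proof of Lemma 1

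Each $z_{rk}$ is linear in $q$, and the functions $h_m$, $\psi$ and $1-e^{-s}$ are increasing and concave. This gives concavity. The chain of inequalities follows from

$$\psi(s_{mk})\le\psi(s_{0k})\le1-e^{-s_{0k}}\le1-\prod_r(1-z_{rk}).$$

The point mass at an optimal joint plan has $s_{0k}\ge1$ on every target it observes. So $\max F\ge(1-1/e)\mathrm{OPT}$.

For the last claim, we express $F$ and $B_m$ as expectations of $g$ on admissible random sets whose laws depend only on $q$ and $m$.

For $F$, each robot $r$ independently contributes a Poisson$(1)$ number of samples from $q^r$. Target $k$ is missed with probability $e^{-s_{0k}}$.

For $B_m$, draw one exponential variable $\theta$ of mean one. Given $\theta$, each robot independently contributes a Poisson$(\theta/m)$ number of batches. A batch contains $i\ge0$ samples from $q^r$ with probability $m^i/(1+m)^{i+1}$. It has mean size $m$ and observes $k$ with probability $m\,h_m(z_{rk})$. Target $k$ is therefore missed with probability $\mathbb Ee^{-\theta s_{mk}}=1/(1+s_{mk})$.

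In both constructions each robot contributes one sample in expectation. So $F$ and each $B_m$ change by at most $\|g'-g\|$, and $\Phi$ changes by at most $(1+\varepsilon)\|g'-g\|$. □

#### A.1.2 Proof of Lemma 2

Put $a_r=h_m(z_r)$, $a'_r=h_m(z'_r)$ and $b_r=a_r+a'_r+1/R$.

First let $1\le m\le R$, and consider $t=m+u$ with $0\le u\le R$. Then $1+tz_r=(1+mz_r)(1+ua_r)$, and likewise for $z'_r$. Also $a'_r-a_r=(z'_r-z_r)/((1+mz_r)(1+mz'_r))$. Hence (4) gives

$$\frac{D_t(z'_r,z_r)}t\ge\frac{(a'_r-a_r)^2}{(1+ub_r)^3}. \tag{13}$$

Since $Rb_r\ge1$, we have $\int_0^R(1+ub_r)^{-3}du\ge3/(8b_r)$. Using $s_t\le s_m$, and then Cauchy–Schwarz with $\sum_rb_r=1+s_m+s'_m$, we obtain

$$J\ge\frac3{8(1+s_m)^2}\sum_r\frac{(a'_r-a_r)^2}{b_r}\ge\frac38Q_m.$$

For $m=0$, take $t=1+u$. Since $1+tz\le2(1+uz)$ for $z\in[0,1]$, inequality (13) holds with its right side divided by $8$. The same argument gives $J\ge\frac3{64}Q_0$. □

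#### A.1.3 Proof of Lemma 3

Write $s=s_0$, $s'=s'_0$, $b=1+s'$ and $E=e^{-s'}-e^{-s}+e^{-s}(s'-s)$. We must show $E\le5400J$. We use the bound $e^{-y}(1+y)^3\le4$ for $y\ge0$.

*Case 1: $s'\ge s$.* Let $y=s'-s$. Since $e^{-y}\le1/(1+y)$, we have $E\le e^{-s}y^2/(1+y)$. Also $1+s+s'\le2(1+s)(1+y)$. Thus $E\le2e^{-s}(1+s)^3Q_0\le8Q_0$.

*Case 2: $s'<s\le4b$.* Taylor's theorem gives $E\le e^{-s'}(s-s')^2/2$. Both $1+s$ and $1+s+s'$ are at most $5b$. Thus $E\le\frac{125}2e^{-s'}b^3Q_0\le250Q_0$.

In both cases Lemma 2 gives $E\le250\cdot\frac{64}3J\le5400J$.

*Case 3: $s>4b$.* Here $s_1\ge s/2>2b$, while $s_R\le1$. By continuity, $s_m=2b$ for some $m\in[1,R]$. As $s'_m\le s'=b-1$,

$$Q_m\ge\frac{b^2}{(3b)^3}=\frac1{27b}.$$

Therefore $E\le e^{-s'}\le1/b\le27Q_m\le72J$. This proves (5).

Inequality (6) is immediate if $s'_m\le s_m$. If $m\ge R$, then $s'_m\le1$, and the left side is at most $s'_m\le2\psi(s'_m)$. In the remaining case $1+s_m+s'_m\le2(1+s'_m)$, so

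$$\frac{s'_m-s_m}{(1+s_m)^2}=\psi(s'_m)-\psi(s_m)+\frac{(s'_m-s_m)^2}{(1+s_m)^2(1+s'_m)}\le\psi(s'_m)+2Q_m.$$

Lemma 2 gives $2Q_m\le6J$. □

#### A.1.4 Proof of Lemma 4

For each $1\le i\le D$, a marked item is exactly $B$ times as likely as an unmarked item to have apparent level $i$. Items are independent. So, given all apparent levels and the chooser's randomness, an item of positive apparent level is unmarked with probability $(1-\phi)/(1-\phi+\phi B)\le1/(\phi B)$. □

#### A.1.5 Proof of Lemma 5

Take $D=\lceil1/\eta\rceil$ and $B=2R^2/\eta$. Give each pattern $i$ an independent level $\ell_i$ and an independent uniform colour in $\{1,\dots,R\}$. Set $u_i=\ell_i/D$. Let $Du^r_i$ be the apparent level when the patterns of colour $r$ are marked.

By Lemma 4, robot $r$ chooses a pattern with $u_i>0$ and a colour other than $r$ with probability at most $R/B$. If no robot does so, no two robots share a pattern with $u_i>0$. The failure probability is therefore at most $R^2/B=\eta/2$.

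Take $|I|=\lceil B^D\rceil$. Then some pattern has level $D$ with probability at least $1-1/e>1/2$. Conditioning on this event at most doubles the failure probability. □

#### A.1.6 Proof of Lemma 6

This is the standard argument from Hall's theorem. If there is no perfect matching, then for some $a$ there are $a$ left vertices and $n-a+1$ right vertices with no edge between them. Put $i=\min(a,n-a+1)$. There are at most $n^{2i}$ such pairs of sets, and each spans at least $in/2$ potential edges. The failure probability is at most $2\sum_{i\ge1}(n^2e^{-\sqrt n/2})^i$, which is below $n^{-3}$ for large $n$. □
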